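\documentclass[reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[english]{babel}

\newcommand{\cA}{{\mathcal A}}
\newcommand{\cB}{{\mathcal B}}
\newcommand{\cD}{{\mathcal D}}
\newcommand{\cE}{{\mathcal E}}
\newcommand{\cH}{{\mathcal H}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\cR}{{\mathcal R}}
\newcommand{\cT}{{\mathcal T}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\bw}{{\mathbf w}}
\newcommand{\su}{{\mathsf u}}
\newcommand{\sw}{{\mathsf w}}
\newcommand{\fin}{f^{\rm in}}
\newcommand{\fout}{f^{\rm out}}
\newcommand{\jt}{\langle\tau\rangle}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
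\numberwithin{equation}{section}

\begin{document}

\title[Optimal feedback for a Stokes-Lam\'e system]
{Boundedness of the optimal feedback for a Stokes-Lam\'e system:
impedance matching and bodies of constant width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the linear Stokes-Lam\'e system in dimension two or three, with a smooth fixed interface and an interface dissipation coefficient $a\ge0$. The control is a force on the interface, and the quadratic cost penalizes the full energy. Riccati theory defines the gain operator on a dense subspace of the energy space. We ask when it is bounded on the whole space, uniformly in time. Let $\mu$ be the shear modulus. If $a\sqrt\mu\ne1$, the gain is unbounded for every shape of the solid and every time horizon (finite, when $a=0$). If $a\sqrt\mu=1$, it is bounded on short horizons. If $a\sqrt\mu=1$, the solid is convex, and the horizon is infinite or exceeds the time in which a shear wave travels one diameter, then the gain is bounded if and only if the solid has constant width. The singular estimate, which is the usual sufficient condition for a bounded gain, fails in the energy space in every case.
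\end{abstract}

\maketitle

\section{Introduction}

We study the linear-quadratic (LQ) problem for a system of partial differential equations (PDE) which describes the small vibrations of an elastic body surrounded by a viscous incompressible fluid. This fluid-structure interaction (FSI) is system \eqref{e:fsi} below. It is controlled by a force on the interface, and the cost involves its full energy. A coefficient $a\ge0$ in the kinematic transmission condition distinguishes the undamped model ($a=0$) from its exponentially stable variant ($a>0$).

The trace estimates of Bucci and Lasiecka \cite{BL10,BL11} for $a=0$, and those of Bucci \cite{B} for $a>0$, place this problem within the Riccati theory of Acquistapace, Bucci and Lasiecka \cite{ABL05,ABL13}. If the dynamics is written as $y'=\cA y+\cB g$, the optimal control has the feedback form $g=-\cB^*Py$. The theory defines the \emph{gain operator} $\cB^*P$ on the domain of a fractional power of $-\cA$, and it yields optimal controls which are locally $L^p$ in time for every finite $p$. It does not decide whether the gain is bounded on the energy space. In physical terms, the question is whether the optimal force at a given instant can be bounded by the energy norm of the state at that instant.

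Our aim is to answer this question. The answer depends on two features that play no role in the estimates of \cite{B}: the numerical value of $a$, and the global shape of the solid. For a convex solid, $a>0$ and an infinite horizon, we prove that
\begin{quote}
\emph{the gain is bounded if and only if $a\sqrt\mu=1$ and the solid is a body of constant width,}
\end{quote}
where $\mu$ is the shear modulus. Theorem~\ref{t:main} also covers finite horizons, and its first two parts need no convexity. Theorem~\ref{t:se} shows that the so-called singular estimate fails in the energy space for every $a$ and every shape. Thus the bounded gains which we find are not explained by that estimate.

The mechanism is the following. At high frequency, the viscous boundary layer turns a tangential force into an interface velocity by integrating it half a time in $t$. Half-integration does not map $L^1$ into $L^2$. Hence a force which is arbitrarily small in $L^1$ can launch a shear pulse of unit energy along the normals to the interface. By duality, the gain can be bounded only if such pulses are asymptotically orthogonal to all free trajectories.

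When $a\sqrt\mu\ne1$, a free trajectory produces the same pulse by reflection, so orthogonality fails. When $a\sqrt\mu=1$, the dissipation matches the shear impedance and this reflection disappears. The pulse then crosses the solid. If it reaches the opposite side obliquely, a part of it is converted into a pressure wave, which a free trajectory can again reproduce. For a convex solid this is avoided only when every normal is a double normal, that is, when the width is constant.

\subsection{Comments on the literature}

For coupled hyperbolic-parabolic systems, bounded gains are usually derived from a \emph{singular estimate}
\begin{equation}\label{e:se}
\|e^{t\cA}\cB\|_{\cL(U,Y)}\le Ct^{-\gamma},\qquad 0<t\le t_0,\quad \gamma<1 .
\end{equation}
This approach originates in the work of Avalos and Lasiecka \cite{AL}; see also \cite{L}. For the undamped FSI, Lasiecka and Tuffaha \cite{LT} obtained such an estimate in a weaker topology. This gives bounded gains when the elastic variables are penalized below the energy level.

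The full energy was treated in \cite{BL10,BL11} on a finite horizon, and in \cite{B} on an infinite one. Later work in the same framework concerns uniqueness for the Riccati equations \cite{ABu} and the generator of the optimal semigroup \cite{ABg}. The unboundedness of the gain for the undamped model is asserted in \cite[Remark~2.8]{BL10}, and the failure of \eqref{e:se} for that model in \cite[Section~3.2]{B}. The estimates proved in those two papers are upper bounds, however, and we know of no earlier proof of either assertion. Our results confirm both for \eqref{e:fsi} with $a=0$. We have not found the exceptional value of $a$, or the role of the geometry, in earlier work on this problem.

Several ingredients come from elsewhere. The absorption of normally incident waves by a matched damper is classical; see Lysmer and Kuhlemeyer \cite{LK} for elasticity and Majda \cite{M} for the wave equation. Geometric optics for heat-wave interactions was developed by Rauch, Zhang and Zuazua \cite{RZZ,ZZ} in the study of energy decay. Our wave packets follow the standard treatment of transversal reflection \cite{Tay}, and our notion of concentration comes from the defect measures of G\'erard \cite{G} and Tartar \cite{Tar}. The facts on constant width that we use are classical \cite{CG}.

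\subsection{The control problem. Main results}

Let $\Omega\subset\R^d$, $d=2,3$, be a bounded smooth domain. The solid occupies a smooth domain $\Omega_s$ with $\overline{\Omega}_s\subset\Omega$, and the fluid occupies $\Omega_f=\Omega\setminus\overline\Omega_s$, which is assumed connected. We write $\Gamma=\partial\Omega_s$ for the interface, $\nu$ for its unit normal pointing \emph{into the solid}, and $D$ for the diameter of $\Omega_s$. Given $\lambda,\mu>0$, set
\[
\epsilon(w)=\tfrac12(\nabla w+\nabla w^T),\qquad
\sigma(w)=\lambda(\dv w)I+2\mu\,\epsilon(w),\qquad c=\sqrt\mu .
\]
The controlled system is
\begin{equation}\label{e:fsi}
\begin{cases}
u_t-\dv\epsilon(u)+\nabla p=0,\quad \dv u=0 & \text{in }(0,T)\times\Omega_f\\
w_{tt}-\dv\sigma(w)+w=0 & \text{in }(0,T)\times\Omega_s\\
u=0 & \text{on }(0,T)\times\partial\Omega\\
\epsilon(u)\nu=\sigma(w)\nu+p\nu+g & \text{on }(0,T)\times\Gamma\\
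w_t-a\,\sigma(w)\nu=u & \text{on }(0,T)\times\Gamma .
\end{cases}
\end{equation}
It is the system of \cite{B}, with $a_1=1$ and $a_2=a$ in the notation used there. All function spaces are complex, and we do not indicate the number of components. Put
\begin{gather*}
\cH=\{u\in L^2(\Omega_f):\dv u=0,\ u\text{ has zero normal trace on }\partial\Omega\},\\
V=\{u\in H^1(\Omega_f):\dv u=0,\ u|_{\partial\Omega}=0\},\\
E=H^1(\Omega_s)\times L^2(\Omega_s),\qquad Y=\cH\times E,\qquad U=L^2(\Gamma).
\end{gather*}
We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the inner product and norm of $U$, and $|\cdot|_\alpha$ for the norm of $H^\alpha(\Gamma)$. A domain used as a subscript indicates $L^2$ of that domain. The state is $y=(u,\bw)$ with $\bw=(w,w_t)$, and
\[
\|y\|^2=|u|_{\Omega_f}^2+\|\bw\|_E^2,\qquad
\|\bw\|_E^2=(\sigma(w),\epsilon(w))_{\Omega_s}+|w|_{\Omega_s}^2+|w_t|_{\Omega_s}^2 .
\]

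Throughout, $0<T\le\infty$, and \emph{$T$ is finite when $a=0$}. Given $y(0)=y_0\in Y$, the functional
\begin{equation}\label{e:cost}
J(g)=\int_0^T\big(\|y(t)\|^2+|g(t)|^2\big)\,dt
\end{equation}
has a unique minimizer $g^\star\in L^2(0,T;U)$. The corresponding state is denoted by $y^\star$.

\begin{definition}\label{d:gain}
The gain is \emph{bounded on the horizon $T$} if there are operators $K(t)\in\cL(Y,U)$, $0\le t<T$, with $\sup_t\|K(t)\|<\infty$, such that $g^\star(t)=-K(t)y^\star(t)$ a.e., for every $y_0\in Y$. Otherwise it is \emph{unbounded}.
\end{definition}

This definition does not depend on a particular Riccati theory. Its relation to $\cB^*P$ is made explicit in Section~\ref{s:riccati}.

\begin{theorem}\label{t:main}
The following statements hold for problem \eqref{e:fsi}--\eqref{e:cost}.

\smallskip\noindent
{\bf i)} If $a\sqrt\mu\ne1$, the gain is unbounded on every horizon.

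\smallskip\noindent
{\bf ii)} If $a\sqrt\mu=1$, there is $T_0>0$ such that the gain is bounded on every horizon $T\le T_0$.

\smallskip\noindent
{\bf iii)} If $a\sqrt\mu=1$ and $\Omega_s$ is convex and of constant width, the gain is bounded on every horizon $T\le\infty$.

\smallskip\noindent
{\bf iv)} If $a\sqrt\mu=1$ and $\Omega_s$ is convex but not of constant width, the gain is unbounded on every horizon $T$ with $D/\sqrt\mu<T\le\infty$.

\smallskip\noindent
In cases ii) and iii), every optimal control is bounded and continuous with values in $U$. In cases i) and iv), the initial states for which $g^\star\in L^\infty(0,T;U)$ form a meagre subset of $Y$.
\end{theorem}

\begin{theorem}\label{t:se}
Let $a\ge0$ and $t_0>0$. There is no $k\in L^1(0,t_0)$ such that $\|e^{t\cA}\cB\|_{\cL(U,Y)}\le k(t)$ a.e. In particular, \eqref{e:se} is false.
\end{theorem}

\begin{remark}
Part iii) is not confined to balls. Adding a small smooth odd function to the support function of a ball gives a smooth body of constant width. Two situations with $a\sqrt\mu=1$ are not decided here: nonconvex solids with $T>T_0$, and convex solids of nonconstant width with $T_0<T\le D/\sqrt\mu$.
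\end{remark}

\subsection{Outline of the paper}

Section~\ref{s:pulses} constructs normal shear pulses and proves Theorem~\ref{t:main}\,i) and Theorem~\ref{t:se}. Section~\ref{s:traces} identifies the leading part of the interface velocity for $a>0$, and reduces the boundedness of the gain to estimates on the elastic wave. Section~\ref{s:matched} proves parts ii)--iv). Section~\ref{s:riccati} states the consequences for the algebraic Riccati equation.

\section{Shear pulses and the unmatched case}\label{s:pulses}

\subsection{Preliminaries: semigroup formulation, optimality condition}

We use the following known facts; see \cite{BGLT,BL10} for $a=0$ and \cite[Section~2]{B} for $a>0$. System \eqref{e:fsi} reads $y'=\cA y+\cB g$, where $\cA$ generates a contraction semigroup on $Y$ and $\cB\in\cL(U,[\cD(\cA^*)]')$. The fluid equation is understood as
\begin{equation}\label{e:fluid}
(u_t,\phi)_{\Omega_f}+(\epsilon(u),\epsilon(\phi))_{\Omega_f}=\langle\sigma(w)\nu+g,\phi\rangle\qquad\forall\phi\in V .
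\end{equation}
We write $y(t)=e^{t\cA}y_0+Lg(t)$. The energy identity
\[
\tfrac12\tfrac{d}{dt}\|y\|^2+|\epsilon(u)|_{\Omega_f}^2+a|\sigma(w)\nu|^2=\re\langle g,u\rangle ,
\]
together with the Korn and trace inequalities, gives
\begin{equation}\label{e:energy}
\sup_t\|y(t)\|^2+\int_0^T\big(\|u\|_V^2+a|\sigma(w)\nu|^2\big)dt\le C\big(\|y_0\|^2+\|g\|^2_{L^2(0,T;U)}\big).
\end{equation}
For $a>0$ there are $C,\eta>0$ such that
\begin{equation}\label{e:stable}
\|e^{t\cA}\|_{\cL(Y)}\le Ce^{-\eta t},
\end{equation}
by Avalos and Triggiani \cite[Theorem~1.2]{AT}.

Consequently $L$ is bounded from $L^2(0,T;U)$ to $L^2(0,T;Y)$, and $\|g^\star\|_{L^2}^2\le J(0)\le C\|y_0\|^2$. The optimal control depends linearly on $y_0$ and is characterized by
\begin{equation}\label{e:euler}
\int_0^T\big(\langle g^\star,g\rangle+(y^\star,Lg)_Y\big)dt=0\qquad\forall g\in L^2(0,T;U).
\end{equation}
By \eqref{e:energy}, a bounded gain implies
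\begin{equation}\label{e:linfty}
\|g^\star\|_{L^\infty(0,T;U)}\le C\|y_0\|\qquad\forall y_0\in Y.
\end{equation}
In cases i) and iv) we shall disprove \eqref{e:linfty}. The closed, convex, symmetric sets $\{y_0:\|g^\star\|_{L^\infty}\le N\}$ then have empty interior, which gives the last assertion of Theorem~\ref{t:main}.

Let $r$ be the signed distance to $\Gamma$, positive in the solid. Fix $r_0>0$ so small that $x=x'+r\nu(x')$, $x'\in\Gamma$, defines smooth coordinates on a neighbourhood of the collar $\{|r|\le r_0\}\subset\Omega$. If $dx=j\,dr\,d\Gamma$, then $\dv(\varphi\nabla r)=j^{-1}\partial_r(j\varphi)$ and $\Delta r=\partial_rj/j$. We fix a smooth function $\chi(r)$, equal to $1$ near $0$ and supported in $(-r_0,r_0)$.

\subsection{Normal shear pulses}

A function of $t\in\R$ is called \emph{causal} if it vanishes for $t<0$. On causal functions, $\partial^{1/2}$ denotes the operator with Laplace symbol $\sqrt s$, that is,
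\begin{equation}\label{e:half}
\partial^{1/2}f(t)=\frac1{2\sqrt\pi}\int_0^\infty\frac{f(t)-f(t-t')}{t'^{\,3/2}}\,dt' .
\end{equation}

\begin{lemma}\label{l:profile}
For every $n\ge1$ and every $\delta_n>0$ there is a real $f_n\in C_c^\infty(0,\delta_n)$ with
\[
\|f_n\|_{L^2}=1,\qquad \|\partial^{1/2}f_n\|_{L^1(0,\infty)}\le 1/n .
\]
\end{lemma}

\begin{proof}
Take $0\le\varrho\in C_c^\infty(0,1)$ with integral $1$. Let $k_N$ be the convolution of $(\pi t)_+^{-1/2}$ with $N\varrho(Nt)-\varrho(t)$. Then $\|\partial^{1/2}k_N\|_{L^1}\le2$. The function $k_N$ is smooth and vanishes near $0$, and $k_N,k_N'=O(t^{-3/2})$ at infinity. As $N\to\infty$, $k_N$ tends pointwise to $(\pi t)^{-1/2}$ minus a bounded function. So $\|k_N\|_{L^2}\to\infty$ by Fatou's lemma.

By \eqref{e:half}, $\partial^{1/2}$ is bounded from $W^{1,1}$ to $L^1$. We may therefore cut $k_N$ off at infinity and normalize it, to get a compactly supported function with the two required properties. Both norms are invariant under $f\mapsto\delta^{-1/2}f(\cdot/\delta)$, which allows us to shrink the support.
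\end{proof}

We always take $\delta_n\to0$, so that $\|f_n\|_{L^1}\le\delta_n^{1/2}\to0$.

In the collar put $\zeta=\nabla^\perp r$ if $d=2$, and $\zeta=\nabla r\times(1,0,0)$ if $d=3$. Then $\dv\zeta=0$, $\zeta\cdot\nabla r=0$ and $\zeta|_\Gamma\not\equiv0$. Reducing $r_0$ if necessary, we assume that the $L^2$ norm of $\zeta$ on the level sets of $r$ is bounded below. For any scalar function $\varphi(r)$ we have
\begin{equation}\label{e:zeta}
\begin{gathered}
\dv(\varphi\zeta)=0,\qquad 2\dv\epsilon(\varphi\zeta)=\varphi''\zeta+O(|\varphi|+|\varphi'|),\\
\epsilon(\varphi\zeta)\nu=\tfrac12\varphi'\zeta+\varphi\,\epsilon(\zeta)\nu\quad\text{on }\Gamma .
\end{gathered}
\end{equation}
These formulas let us lift solutions of a one-dimensional heat-wave system to approximate solutions of \eqref{e:fsi}.

Let $0<t_0\le r_0/c$. Let $\fin\in C_c^\infty(0,t_0)$, and let $\fout$ be causal with all its derivatives in $L^2(\R)$. For $0\le t\le t_0$ and $r\ge0$ define
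\begin{gather*}
\sw(t,r)=-\int_{t+r/c}^\infty\fin+\int_{-\infty}^{t-r/c}\fout,\\
b=(1-ac)\fin+(1+ac)\fout,\qquad \gamma=2^{-1/2}\partial^{1/2}b .
\end{gather*}
Note that $\sw=0$ for $r\ge r_0$. For $r\le0$ define
\begin{equation}\label{e:heat}
\su(t,r)=\int_0^t\Big(\frac2{\pi t'}\Big)^{1/2}e^{-r^2/(2t')}\gamma(t-t')\,dt' .
\end{equation}
The Laplace transform shows that $\su_t=\frac12\su_{rr}$, $\su(t,0)=b$ and $\frac12\su_r(t,0)=\gamma$. Finally set
\begin{gather*}
\tilde y=(\tilde u,\tilde w,\tilde w_t)=(\chi\su\,\zeta,\ \sw\zeta,\ \sw_t\zeta),\\
\tilde g=\big[\gamma-c(\fin-\fout)\big]\zeta+\big[b-2\mu\,\sw(t,0)\big]\epsilon(\zeta)\nu .
\end{gather*}

\begin{lemma}\label{l:lift}
Let $y$ solve \eqref{e:fsi} with initial state $\tilde y(0)$ and control $g$. Then $\|\tilde u\|_{L^2(\cH)}\le C\|\gamma\|_{L^1}$, and
\[
\sup_{[0,t_0]}\|y-\tilde y\|\le C\Big(\|g-\tilde g\|_{L^2(U)}+\|\gamma\|_{L^1}+\|\sw(\cdot,0)\|_{L^2}+\|\sw\|_{L^1(H^1(0,r_0))}\Big).
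\]
All time norms are taken on $(0,t_0)$, and $C$ does not depend on $t_0$, $\fin$ or $\fout$.
\end{lemma}

\begin{proof}
At time $t$, the kernel in \eqref{e:heat} and its $r$-derivative have $L^2(dr)$ norms $Ct^{-1/4}$ and $Ct^{-3/4}$. Young's inequality gives
$\|\su\|_{L^2(L^2)}+\|\su\|_{L^1(H^1)}\le C\|\gamma\|_{L^1}$.

By \eqref{e:zeta}, $\tilde y$ satisfies the two interior equations with $p=0$, up to body forces of size $O(|\su|+|\su_r|)$ and $O(|\sw|+|\sw_r|)$. It satisfies the stress condition with control $\tilde g$. The error in the kinematic condition is
\[
\tilde w_t-a\sigma(\tilde w)\nu-\tilde u=-2a\mu\,\sw(t,0)\,\epsilon(\zeta)\nu .
\]
It vanishes if $a=0$. If $a>0$, it contributes to the energy identity for $y-\tilde y$ a term bounded by $a|\sigma(w-\tilde w)\nu|^2+C|\sw(t,0)|^2$, and the first summand is absorbed by the dissipation. That identity now gives the estimate.
\end{proof}

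\subsection{Proof of Theorem \ref{t:main}\,i) and of Theorem \ref{t:se}}

We apply Lemma~\ref{l:lift} three times, with $t_0<T$ small and $\delta_n<t_0$. Let $y_{0n}$ be the state $\tilde y(0)$ corresponding to $\fin=f_n$. It does not depend on $\fout$, and it is bounded in $Y$.

\smallskip\noindent
{\bf 1.} \emph{Without control, the incoming pulse is reflected.}
Assume $ac\ne1$. Take $\fin=f_n$, and let $\fout$ be obtained from $f_n$ by the Laplace multiplier
\[
\rho(s)=\frac{c-(1-ac)\sqrt{s/2}}{c+(1+ac)\sqrt{s/2}} .
\]
This choice makes $\gamma=c(\fin-\fout)$. The function $\rho$ is bounded and holomorphic for $\re s>0$, and at infinity it tends to $\rho_\infty=(ac-1)/(ac+1)\ne0$. The Fourier transforms of the $f_n$ tend to zero uniformly. Plancherel's theorem thus gives $\fout-\rho_\infty f_n\to0$ in $L^2$.

It follows that $b=(1+ac)(\fout-\rho_\infty f_n)\to0$ in $L^2$, that $\gamma\to0$ in $L^1(0,t_0)$, and that $\sw(\cdot,0)\to0$ uniformly on $[0,t_0]$. Hence $\tilde g\to0$ in $L^2(0,t_0;U)$. Moreover $\|\sw\|_{L^1(H^1)}\le Ct_0$. For each $t\in(0,t_0]$ we have $\liminf|\tilde w_t(t)|_{\Omega_s}\ge c_0|\rho_\infty|$, where $c_0>0$ is independent of $t_0$. Lemma~\ref{l:lift} with $g=0$ yields
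\[
\liminf_n\|e^{t\cA}y_{0n}\|\ge c_0|\rho_\infty|-Ct_0,\qquad 0<t\le t_0 .
\]
Fix $t_0$ so that the right side is positive. Let $(g_n^\star,y_n^\star)$ be the optimal pair for $y_{0n}$, and $J_n$ the optimal cost. Since $e^{t\cA}y_{0n}=y_n^\star-Lg_n^\star$ and $L$ is bounded,
\begin{equation}\label{e:lowercost}
\liminf_nJ_n>0 .
\end{equation}

\noindent
{\bf 2.} \emph{A control which is small in $L^1$ absorbs the pulse.}
Take $\fin=f_n$, $\fout=0$ and $g=\tilde g$. By Lemma~\ref{l:profile}, $\gamma\to0$ in $L^1$ and $\tilde g\to0$ in $L^1(0,t_0;U)$. The solid part of $\tilde y$ is bounded and vanishes for $t\ge\delta_n$. By Lemma~\ref{l:lift}, the exact solution tends to zero in $L^2(0,t_0;Y)$.

Choose times $t_n\in(0,t_0)$ at which its norm tends to zero, and switch the control off at $t_n$. Using contractivity, or \eqref{e:stable} if $T=\infty$, we obtain controls $g_n$ such that
\[
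\|g_n\|_{L^1(0,T;U)}\to0,\qquad y_n:=e^{t\cA}y_{0n}+Lg_n\to0\ \text{ in }L^2(0,T;Y).
\]
Now take $g=g_n^\star-g_n$ in \eqref{e:euler}. Since $Lg=y_n^\star-y_n$,
\[
J_n=\int_0^T\big(\langle g_n^\star,g_n\rangle+(y_n^\star,y_n)_Y\big)dt .
\]
If \eqref{e:linfty} held, the right side would tend to zero, contrary to \eqref{e:lowercost}. This proves i).

\smallskip\noindent
{\bf 3.} \emph{A control which is small in $L^1$ emits a pulse.}
Let $a\ge0$ be arbitrary. Take $\fin=0$, $\fout=f_n$ and $g_n=\tilde g$. Then $\tilde y(0)=0$ and $g_n\to0$ in $L^1(0,t_0;U)$. As in step 1, $\liminf\|Lg_n(t)\|\ge c_0-Ct_0>0$ on $(0,t_0]$ when $t_0$ is small. An integrable majorant of $\|e^{t\cA}\cB\|$ would give $Lg_n\to0$ in $L^1(0,t_0;Y)$, which contradicts Fatou's lemma. This proves Theorem~\ref{t:se}. \qed

\section{Interface traces in the dissipative case}\label{s:traces}

In this section $a>0$. Functions on $(0,\infty)$ are extended by zero to $\R$. A hat denotes the Fourier transform in time, and $\jt=|1+i\tau|$.

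\subsection{Energy flux through the interface}

For a displacement $w$, define on $\Gamma$
\[
w^+=w_t-a\sigma(w)\nu,\qquad w^-=w_t+a\sigma(w)\nu .
\]
The kinematic condition in \eqref{e:fsi} says that $w^+=u$. Let $w,z$ be finite energy solutions of the solid equation whose traces $w^\pm,z^\pm$ are square integrable. Green's formula gives
\begin{equation}\label{e:flux}
2a\,\frac d{dt}(\bw,\mathbf z)_E=\langle w^+,z^+\rangle-\langle w^-,z^-\rangle .
\end{equation}
If $w$ solves the solid equation with a body force $R$, the same computation gives, for $t'<t$,
\begin{equation}\label{e:solid}
\|\bw(t)\|_E+\|w^-\|_{L^2(t',t;U)}\le C\big(\|\bw(t')\|_E+\|w^+\|_{L^2(t',t;U)}+\|R\|_{L^1(t',t;L^2)}\big).
\end{equation}
For solutions of $s^2w-\dv\sigma(w)+w=0$ we use the same notation, with $sw$ in place of $w_t$. Then
\begin{equation}\label{e:flux-s}
4a\,\re s\,\|\bw\|_E^2=|w^+|^2-|w^-|^2 .
\end{equation}

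\subsection{The viscous boundary layer}

For $h\in U$ and $\re s\ge0$, let $(u,\bw)=(s-\cA)^{-1}\cB h$. For $s=i\tau$ we write
\[
\cR(\tau)h=(u,\bw),\qquad H(\tau)h=u|_\Gamma,\qquad H^-(\tau)h=w^- .
\]
These are the Fourier multipliers which send a control $g$ to $Lg=:(u_g,\bw_g)$, to $u_g|_\Gamma$, and to $w_g^-$, respectively.

Let $\Pi$ be the pointwise projection onto the tangent space of $\Gamma$. Let $\Lambda=(1-\Delta_\Gamma)^{1/2}$ act componentwise. We approximate $H$ by
\[
H_0(\tau)=\Big(\frac2{1+i\tau}\Big)^{1/2}\Pi\,\Theta(\tau),\qquad
\Theta(\tau)=\Big(\frac{1+i\tau}{1+i\tau+\Lambda^2}\Big)^2 .
\]
As a function of $s=i\tau$, $H_0$ is bounded and holomorphic for $\re s>0$. So it preserves causality.

\begin{proposition}\label{p:layer}
For $h\in U$ and $(u,\bw)=\cR(\tau)h$,
\begin{gather}
|u|_{\Omega_f}\le C\jt^{-3/4}|h|,\qquad \|\cR(\tau)h\|+|H(\tau)h|\le C\jt^{-1/2}|h|,\label{e:res}\\
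\int_\R|(H-H_0)(\tau)h|^2d\tau\le C|h|^2,\label{e:square1}\\
\int_\R\jt^{-\alpha}|H_0(\tau)h|_\alpha^2\,d\tau\le C_\alpha|h|^2\qquad(0<\alpha<4).\label{e:square2}
\end{gather}
Moreover, for $h\in H^2(\Gamma)$ and large $|\tau|$,
\begin{equation}\label{e:layer}
\big|H(\tau)h-\sqrt{2/(i\tau)}\,\Pi h\big|\le C|\tau|^{-1/2}\sum_{\alpha\in\{1/2,1,2\}}|\tau|^{-\alpha/2}|h|_\alpha .
\end{equation}
\end{proposition}

\begin{proof}
On bounded sets of $\tau$, both $\cR$ and $H$ are bounded, by \eqref{e:stable} and the energy identity. We may thus assume that $|s|$ is large.

\smallskip\noindent
{\bf 1.} On $V$ set
\[
\mathfrak a_s(u,\phi)=s(u,\phi)_{\Omega_f}+(\epsilon(u),\epsilon(\phi))_{\Omega_f},\qquad
\|\phi\|_{(s)}^2=|s||\phi|_{\Omega_f}^2+|\epsilon(\phi)|_{\Omega_f}^2 .
\]
For $\re s\ge0$ we have $|\mathfrak a_s(\phi,\phi)|\ge2^{-1/2}\|\phi\|_{(s)}^2$. The trace inequalities give
\begin{equation}\label{e:traces}
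|\phi|_{1/2}+|s|^{1/4}|\phi|+|s|^{1/2}|\phi\cdot\nu|_{-1/2}\le C\|\phi\|_{(s)} .
\end{equation}
The bound on the last term uses $\dv\phi=0$.

By \eqref{e:flux-s}, $|w^-|\le|w^+|=|u|$, so $|\sigma(w)\nu|\le|u|/a$. Take $\phi=u$ in
$\mathfrak a_s(u,\phi)=\langle h+\sigma(w)\nu,\phi\rangle$. The stress term is at most $C|s|^{-1/2}\|u\|_{(s)}^2$, and it is absorbed. Thus
\begin{equation}\label{e:us}
\|u\|_{(s)}\le C\min\big\{|s|^{-1/4}|h|,\ |h|_{-1/2}\big\}.
\end{equation}
This proves the bounds on $u$ and $H$ in \eqref{e:res}. On the line $\re s=1$, \eqref{e:flux-s} also gives $\|\bw\|_E\le C|s|^{-1/2}|h|$. The resolvent identity and \eqref{e:stable} transfer the resulting bound on $(s-\cA)^{-1}\cB$ to the imaginary axis.

\smallskip\noindent
{\bf 2.} We prove \eqref{e:layer}. Extend $h'=\Pi h$ as a constant along the normals. For $-r_0\le r\le0$ put
\[
\beta(r)=\sqrt{2/s}\,\chi(r)e^{\sqrt{2s}\,r},\qquad v_1=\beta h',\qquad
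v_2=-\Big(\frac1j\int_{-r_0}^rj\beta\dv h'\,dr'\Big)\nabla r .
\]
Since $\dv v_1=\beta\dv h'$, we have $v=v_1+v_2\in V$. As $\re\sqrt{2s}\ge|s|^{1/2}$, the $L^2(dr)$ norms of $\beta'$, $\beta$ and $\int_{-r_0}^r|\beta|$ are $O(|s|^{-1/4})$, $O(|s|^{-3/4})$ and $O(|s|^{-5/4})$. Therefore
\[
\|v_2\|_{(s)}\le C\big(|s|^{-3/4}|h|_1+|s|^{-5/4}|h|_2\big).
\]

Write $\epsilon(v_1)=\beta'S+\beta\epsilon(h')$, where $S=\frac12(h'\otimes\nabla r+\nabla r\otimes h')$. We have
\[
\dv(\beta'S)=\tfrac12\beta''h'+\beta'\dv S,\qquad \beta'(0)S\nu=h' ,
\]
and $\frac12\beta''-s\beta$ is exponentially small. Green's formula, applied to the term $\beta'S$, yields
\[
|\mathfrak a_s(v_1,\phi)-\langle h',\phi\rangle|\le C|s|^{-3/4}|h|_1\|\phi\|_{(s)} .
\]
By \eqref{e:traces} and step 1,
\[
|\langle h-h',\phi\rangle|+|\langle\sigma(w)\nu,\phi\rangle|\le C|s|^{-1/2}|h|_{1/2}\|\phi\|_{(s)} .
\]
These bounds control $\mathfrak a_s(u-v,\phi)$. Taking $\phi=u-v$, we get
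\[
\|u-v_1\|_{(s)}\le C\big(|s|^{-1/2}|h|_{1/2}+|s|^{-3/4}|h|_1+|s|^{-5/4}|h|_2\big).
\]
Now \eqref{e:layer} follows from \eqref{e:traces}.

\smallskip\noindent
{\bf 3.} On an eigenspace of $\Lambda$ we have $|\Theta(\tau)|\le\min\{1,\jt/\Lambda^2\}^2$ and $|1-\Theta(\tau)|\le C\min\{1,\Lambda^2/\jt\}$. Splitting the integrals at $\jt=\Lambda^2$ and using the spectral theorem, we find for $0<\alpha<4$
\[
\int_\R\jt^{-1-\alpha}|\Theta h|_\alpha^2\,d\tau\le C_\alpha|h|^2,\qquad
\int_\R\jt^{-1/2}|(1-\Theta)h|_{-1/2}^2\,d\tau\le C|h|^2 .
\]
The first inequality gives \eqref{e:square2}.

To prove \eqref{e:square1}, write $Hh=H\Theta h+H(1-\Theta)h$. By \eqref{e:traces} and \eqref{e:us}, the second term is bounded by $C\jt^{-1/4}|(1-\Theta)h|_{-1/2}$. To the first term we apply \eqref{e:layer}, noting that $(i\tau)^{-1/2}-(1+i\tau)^{-1/2}=O(|\tau|^{-3/2})$. The two inequalities above then give \eqref{e:square1}.
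\end{proof}

\subsection{Criteria for a bounded gain}

Define
\[
I_T(y_0,g)=\int_0^T\big(e^{t\cA}y_0,\,Lg(t)\big)_Y\,dt .
\]
Fix $0\le\varrho\in C_c^\infty(0,1)$ with integral $1$. An \emph{impulse} is a control $g(t)=\delta^{-1}\varrho(t/\delta)h$, with $0<\delta<1$ and $h\in C^\infty(\Gamma)$. In all statements about impulses, the constants are independent of $\delta$ and $h$.

\begin{proposition}\label{p:criterion}
(a) If \eqref{e:linfty} holds, then $|I_T(y_0,g)|\le C\|y_0\|\,\|g\|_{L^1}$ for all $y_0\in Y$ and all $g\in L^1\cap L^2(0,\infty;U)$.

(b) Suppose that all impulses satisfy
\begin{equation}\label{e:criterion}
\int_0^T\min\Big\{|h|+\|w_g^-\|_{L^2(0,t;U)},\ e^{-\eta t}\|w_g^-\|_{L^2(t,\infty;U)}\Big\}\,dt\le C|h| .
\end{equation}
Then the gain is bounded on every horizon $T'\le T$, and the optimal controls are bounded and continuous.
\end{proposition}

\begin{proof}
Let $L_T=\mathbf 1_{(0,T)}L$ and $q_T(\cdot\,;y_0)=L_T^*(e^{\cdot\cA}y_0)$. Then $I_T(y_0,g)=\int_0^T\langle q_T,g\rangle dt$, and \eqref{e:euler} reads
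\begin{equation}\label{e:gq}
g^\star=-q_T-L_T^*L_Tg^\star .
\end{equation}
By \eqref{e:res}, the multipliers $\cR$ and $\cR^*$ gain half a derivative in time. Indicator functions of intervals act boundedly on Hilbert space valued $H^\alpha(\R)$ for $0\le\alpha<1/2$, uniformly in the interval. So $L_T^*L_T$ maps $L^2$ into $H^{3/4}\subset C_b$. The last term of \eqref{e:gq} is therefore continuous and bounded by $C\|y_0\|$, uniformly in $T$. This proves (a). The same reasoning shows that $q_T$ is continuous when $y_0\in\cD(\cA)$.

For (b), write $e^{t\cA}y_0=(u,\bw)$ and let $g$ be an impulse. By \eqref{e:res},
\[
\|u_g\|_{L^2(\R;\cH)}+\|u_g\|_{H^{-1/8}(\R;U)}\le C|h| .
\]
In particular, the fluid contributes at most $C\|y_0\||h|$ to $I_{T'}$.

By \eqref{e:energy}, the traces $u$, $\sigma(w)\nu$ and $w^-$ are bounded in $L^2(0,\infty;U)$ by $C\|y_0\|$. Transforming \eqref{e:fluid} and using \eqref{e:traces}, we get on $\Gamma$, for $|\tau|\ge1$,
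\[
|\hat u(\tau)|\le C\jt^{-3/4}\|y_0\|+C\jt^{-1/2}\big|\widehat{\sigma(w)\nu}(\tau)\big| .
\]
Hence $\|u\|_{H^{1/8}(\R;U)}\le C\|y_0\|$, and so $|\int_0^t\langle u,u_g\rangle|\le C\|y_0\||h|$ for all $t$. Integrating \eqref{e:flux} from $0$, where $\bw_g$ vanishes, we obtain
\[
|(\bw(t),\bw_g(t))_E|\le C\|y_0\|\big(|h|+\|w_g^-\|_{L^2(0,t;U)}\big).
\]
On the other hand, integrating \eqref{e:flux} for the pair $(w_g,w_g)$ over $(t,\infty)$ gives $2a\|\bw_g(t)\|_E^2\le\|w_g^-\|^2_{L^2(t,\infty;U)}$. Thus also
\[
|(\bw(t),\bw_g(t))_E|\le C\|y_0\|\,e^{-\eta t}\|w_g^-\|_{L^2(t,\infty;U)} .
\]

Now \eqref{e:criterion} implies $|I_{T'}(y_0,g)|\le C\|y_0\||h|$ for all $T'\le T$. Letting $\delta\to0$, we get $|q_{T'}(0;y_0)|\le C\|y_0\|$ for $y_0\in\cD(\cA)$. Since $q_{T'}(t;y_0)=q_{T'-t}(0;e^{t\cA}y_0)$, this bound holds at every $t$. By \eqref{e:gq} and density, $y_0\mapsto g^\star$ is bounded from $Y$ to $C_b$, uniformly in $T'$. Define $K_{T'}y_0=-g^\star(0)$. The dynamic programming principle gives $g^\star(t)=-K_{T'-t}\,y^\star(t)$.
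\end{proof}

\section{The matched case}\label{s:matched}

In this section $ac=1$.

\subsection{Proof of Theorem \ref{t:main}\,ii) (Short horizons)}

Let $T_0=r_0/c$. By Proposition~\ref{p:criterion}(b), it suffices to show that impulses satisfy
\begin{equation}\label{e:short}
\|w_g^-\|_{L^2(0,T_0;U)}\le C|h| .
\end{equation}
Define $f$ by $\hat f=H_0\hat g$. It is smooth, causal and tangential. By \eqref{e:square1}, $\|w_g^+-f\|_{L^2(\R;U)}\le C|h|$. Let $F=\int_0^tf$ and $G=\int_0^tF$. Estimate \eqref{e:square2}, with $\alpha=2$ and $\alpha=3$, bounds $f$ in $H^{-1}(\R;H^2(\Gamma))\cap H^{-3/2}(\R;H^3(\Gamma))$. By causality,
\begin{equation}\label{e:FG}
\|F\|_{L^2(0,T_0;H^2(\Gamma))}+\|G\|_{L^2(0,T_0;H^3(\Gamma))}\le C|h| .
\end{equation}

For a tangential field $\varphi$ on $\Gamma$, set $\cE\varphi(x)=j^{-1/2}\varphi(x')$ in the collar. Then $\cE\varphi\cdot\nabla r=0$ and $(2\partial_r+\Delta r)\cE\varphi=0$. Define
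\[
X(t,x)=\cE F(t)+c\,\big(\dv\cE G(t)\big)\nabla r,\qquad W(t,x)=X(t-r/c,x).
\]
The field $W$ vanishes for $r\ge ct$, so it extends by zero to $[0,T_0]\times\Omega_s$. With the right sides evaluated at time $t-r/c$, we have
\begin{align*}
\dv W&=c\,\dv\big((\dv\cE G)\nabla r\big),\\
W_{tt}-\mu\Delta W&=c\,(2\partial_r+\Delta r)X_t-\mu\Delta X .
\end{align*}
The operator $2\partial_r+\Delta r$ annihilates the term $\cE f$ of $X_t$. Recall that $\dv\sigma=\mu\Delta+(\lambda+\mu)\nabla\dv$. It follows that $W$ solves the solid equation with a body force which involves only tangential derivatives of $F$ up to order two, and of $G$ up to order three. By \eqref{e:FG}, this force is $O(|h|)$ in $L^2((0,T_0)\times\Omega_s)$.

On $\Gamma$ we have $W_t=f$ and $\sigma(W)\nu=-cf$, up to terms of size $O(|F|_1+|G|_2)$ in $U$. Since $ac=1$,
\[
\|W^+-2f\|_{L^2(0,T_0;U)}+\|W^-\|_{L^2(0,T_0;U)}\le C|h| .
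\]
Applying \eqref{e:solid} to $w_g-W/2$ gives \eqref{e:short}. \qed

\subsection{Proof of Theorem \ref{t:main}\,iii) (Constant width)}

Let $\Omega_s$ have constant width, which then equals $D$. For $x\in\Gamma$, the opposite supporting plane touches $\Gamma$ only at $x^*=x+D\nu(x)$, and $\nu(x^*)=-\nu(x)$. The solid lies in the ball of radius $D$ centred at $x^*$, so the principal curvatures at $x$ are at least $1/D$. Thus the Gauss map $-\nu\colon\Gamma\to\mathbb S:=\mathbb S^{d-1}$ is a diffeomorphism. Let $\mathsf h$ be the support function of $\Omega_s$, and put
\[
\Psi(x,\omega)=x\cdot\omega-\mathsf h(\omega),\qquad (x,\omega)\in\Gamma\times\mathbb S .
\]

\begin{lemma}\label{l:phase}
There are smooth nonvanishing functions $m_1,m_2$ on $\Gamma$, depending on $k$ only through its sign, with the following property. For every smooth matrix function $b(x,\omega)$, every $\varphi\in C^\infty(\mathbb S)$ and every real $k$ with $|k|\ge1$,
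\begin{multline*}
|k|^{\frac{d-1}2}\int_{\mathbb S}e^{ik\Psi(x,\omega)}b(x,\omega)\varphi(\omega)\,d\omega\\
=m_1\,b(x,-\nu)\varphi(-\nu)+e^{-ikD}m_2\,b(x,\nu)\varphi(\nu)+R(x),
\end{multline*}
where $\nu=\nu(x)$ and $\|R\|_{L^2(\Gamma)}\le C_b|k|^{-1}\|\varphi\|_{H^2(\mathbb S)}$.
\end{lemma}

\begin{proof}
The function $\Psi(x,\cdot)$ is critical at $\omega$ exactly when $x$ lies on the normal line through the point of $\Gamma$ with outer normal $\omega$. This line is a double normal, so $\omega=\mp\nu(x)$. At $\omega=-\nu(x)$ we have $\Psi=0$, and the Hessian is minus the matrix of the radii of curvature. The identity $\Psi(x,-\omega)=-D-\Psi(x,\omega)$ shows that $\omega=\nu(x)$ is a nondegenerate minimum, with value $-D$. At both points $T_x\Gamma=T_\omega\mathbb S$, so the mixed Hessian $\partial_x\partial_\omega\Psi$ is invertible.

Let $n=d-1\le2$. By conjugation we may assume $k>0$. We use a partition of unity in $(x,\omega)$. Away from the critical set, two integrations by parts give a contribution $O(k^{n/2-2}\|\varphi\|_{H^2})$, which is admissible.

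Near the critical set, the Morse lemma with parameters provides coordinates $\omega=\omega(x,z)$ in which $\Psi=\Psi_0\pm|z|^2/2$, with $\Psi_0\in\{0,-D\}$. With $\varsigma=1/k$, the contribution is $e^{ik\Psi_0}$ times
\[
Q(\varsigma,x)=\varsigma^{-n/2}\int_{\R^n}e^{\pm i|z|^2/(2\varsigma)}\,\tilde b(x,z)\varphi(\omega(x,z))\,dz ,
\]
where $\tilde b$ is smooth and compactly supported. The kernel solves a free Schr\"odinger equation. Hence $\partial_\varsigma Q$ is the same integral with $\pm\frac i2\Delta_z$ applied to $\tilde b\,\varphi$. In the variable $\omega$, this is a sum of oscillatory integrals with phase $\Psi-\Psi_0$ and fixed amplitudes, acting on derivatives of $\varphi$ of order at most two.

By H\"ormander's theorem \cite{H73}, an integral operator with kernel $e^{ik\Psi}$ times a fixed smooth amplitude has $L^2$ norm $O(k^{-n/2})$, provided the mixed Hessian is invertible on the compact support of the amplitude. So $\|\partial_\varsigma Q\|_{L^2(\Gamma)}\le C\|\varphi\|_{H^2}$ for $0<\varsigma\le1$. As $\varsigma\to0$, $Q$ tends to $(2\pi)^{n/2}e^{\pm in\pi/4}\tilde b(x,0)\varphi(\omega(x,0))$. Integration over $0<\varsigma<1/k$ ends the proof.
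\end{proof}

For large $|\tau|$ let $k=\sgn\tau\,\sqrt{\tau^2-1}/c$. If $\varphi(\omega)\cdot\omega=0$, then
\[
W(x)=\frac{|k|^{\frac{d-1}2}}{i\tau}\int_{\mathbb S}e^{ik(x\cdot\omega-\mathsf h(\omega))}\varphi(\omega)\,d\omega
\]
is a superposition of plane shear waves. It solves $-\tau^2W-\dv\sigma(W)+W=0$ exactly. Its traces $W^\pm$ are integrals as in Lemma~\ref{l:phase}, with amplitudes
\[
\varphi\mp\frac{ck}\tau\big[(\omega\cdot\nu)\varphi+(\varphi\cdot\nu)\omega\big].
\]
Here $ck/\tau=1+O(\tau^{-2})$. The bracket equals $-\varphi$ at $\omega=-\nu$, and $\varphi$ at $\omega=\nu$. Put $\ell=D/c$, so that $kD=\tau\ell+O(|\tau|^{-1})$. Up to errors $O(|\tau|^{-1}\|\varphi\|_{H^2})$ in $U$, we obtain
\[
W^+=2m_1\,\varphi(-\nu),\qquad W^-=2e^{-i\tau\ell}m_2\,\varphi(\nu).
\]

Given a smooth tangential field $f$, choose $\varphi(-\nu(x))=f(x)/(2m_1(x))$. Then
\[
|W^+-f|+|W^--e^{-i\tau\ell}\mathcal Sf|\le C|\tau|^{-1}|f|_2,\qquad
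\mathcal Sf(x):=\frac{m_2(x)}{m_1(x^*)}f(x^*).
\]
The operator $\mathcal S$ is bounded on $U$ and depends only on the sign of $\tau$.

Take $f=H_0(\tau)h$, and apply \eqref{e:flux-s}, with $\re s=0$, to the difference between $W$ and the solid part of $\cR(\tau)h$. This gives
\[
|H^-h-e^{-i\tau\ell}\mathcal SH_0h|\le|(H-H_0)h|+C|\tau|^{-1}|H_0h|_2 .
\]
By \eqref{e:square1} and \eqref{e:square2}, the right side is $O(|h|)$ in $L^2(d\tau)$. For bounded $\tau$ we simply use $|H^-h|=|Hh|\le C|h|$.

Let $\chi_0$ be a fixed smooth cutoff, equal to $1$ on a sufficiently large interval around $0$. For an impulse $g$ we have proved that
\begin{gather*}
\widehat{w_g^-}(\tau)=e^{-i\tau\ell}M(\tau)+O(|h|)\ \text{ in }L^2(\R;U),\\
M(\tau)=(1-\chi_0(\tau))\,\hat\varrho(\delta\tau)\,\mathcal SH_0(\tau)h .
\end{gather*}
Uniformly in $\delta$, we have $|M|+\jt|M'|\le C\jt^{-1/2}|h|$.

For $0<\rho\le1$, split $M=\chi_0(\rho\tau)M+(1-\chi_0(\rho\tau))M$. The first term has $L^2$ norm at most $C|h|\log^{1/2}(2/\rho)$. The derivative of the second has $L^2$ norm at most $C\rho|h|$, so its contribution to $(t-\ell)w_g^-$ is $O(\rho|h|)$ in $L^2$. Hence
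\[
\|w_g^-\|_{L^2(\{|t-\ell|>\rho\};U)}\le C|h|\log^{1/2}(2/\rho).
\]
Insert this in \eqref{e:criterion} with $\rho=\min\{1,|t-\ell|\}$. Use the first entry of the minimum for $t<\ell$ and the second for $t>\ell$. The integral over $(0,\infty)$ converges, and Proposition~\ref{p:criterion}(b) applies. \qed

\subsection{Wave packets in a convex solid}

From now on $\Omega_s$ is convex, and $\Sigma=\R\times\Gamma$. Let $(z,\xi)$ be a nonzero covector on $\Sigma$ or on $\R^d$. We say that $(v_n)$ \emph{concentrates at} $(z,\pm\xi)$ if
\begin{itemize}
\item $v_n\rightharpoonup0$ in $L^2$, and $v_n\to0$ in $L^2$ outside every neighbourhood of $z$;
\item $Qv_n\to0$ in $L^2$ for every compactly supported classical pseudodifferential operator $Q$ of order zero whose principal symbol vanishes at both points $(z,\pm\xi)$.
\end{itemize}
Thus all microlocal defect measures of the sequence are carried by these two points.

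We use the following properties of compactly supported Fourier integral operators of order zero associated with a canonical graph \cite[Section~25.3]{H4}. They are bounded on $L^2$, they have microlocal parametrices of the same type where they are elliptic, and they satisfy Egorov's theorem. Operators of negative order are compact. Consequently such an operator sends a concentrating sequence to one which concentrates at the image points. The image tends to zero if the principal symbol vanishes at the points concerned.

Let $\kappa=\sqrt{(\lambda+2\mu)/\mu}>1$. A \emph{ray} is a line $t\mapsto x_1+c_*(t-t_1)\omega$, $|\omega|=1$, which meets $\Omega_s$, together with a real unit vector $e$. For a \emph{shear} ray, $c_*=c$ and $e\perp\omega$. For a \emph{pressure} ray, $c_*=\kappa c$ and $e=\omega$. By convexity, a ray crosses $\Sigma$ at exactly two points, its entry and its exit, and it does so transversally. To each crossing we attach the covectors $\pm(-dt+c_*^{-1}\Pi\omega\cdot dx)$ and the vector
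\[
\mathsf s=\frac a{c_*}\big[\lambda(e\cdot\omega)\nu+\mu(\omega\cdot\nu)e+\mu(e\cdot\nu)\omega\big].
\]

\begin{lemma}\label{l:packet}
Let $(v_n)$ concentrate at one crossing of a ray, with the attached covectors. Then there are a sequence $(v_n')$ concentrating at the other crossing, and finite energy solutions $W_n$ of $W_{tt}=\dv\sigma(W)$ in $\R^{1+d}$, with the following properties on bounded time intervals.

(a) $\mathbf W_n(t)\rightharpoonup0$ in $E$ for each $t$, and $W_n\to0$ in $L^2_t(L^2(\Omega_s))$.

(b) $W_n^\pm=(e\pm\mathsf s)v_n+(e\pm\mathsf s')v_n'+o(1)$ in $L^2_t(U)$, where $\mathsf s$ and $\mathsf s'$ belong to the respective crossings.

(c) $\|\mathbf W_n(t)\|_E\to0$ before the entry and after the exit. Strictly between them,
\[
\|\mathbf W_n(t)\|_E^2=2c_*|\omega\cdot\nu|\,\|v_n\|^2_{L^2}+o(1)=2c_*|\omega\cdot\nu'|\,\|v_n'\|^2_{L^2}+o(1),
\]
where $\nu$ and $\nu'$ are the normals at the two crossings.
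\end{lemma}

We call $(W_n)$ a \emph{packet} with traces $v_n$ and $v_n'$. By (a), it solves the solid equation in \eqref{e:fsi} up to a body force which tends to zero.

\begin{proof}
Let $(t_1,x_1)$ be the given crossing, and put $[\xi]=\sgn(\xi\cdot\omega)|\xi|$. Let $\chi_1$ be a classical symbol of order zero, supported where $|\xi|\ge1$ and in a narrow double cone around $\pm\omega$. We take it equal to $1$ for large $\xi$ in a smaller double cone. For $b$ smooth and homogeneous of degree zero, and $\phi$ supported in a small ball around $x_1$, set
\[
\cT_b\phi(t,x)=(2\pi)^{-d}\int e^{i(x\cdot\xi-c_*(t-t_1)[\xi])}\chi_1(\xi)\,b(\xi)\,\mathcal F\phi(\xi)\,d\xi ,
\]
where $\mathcal F$ is the Fourier transform in $x$.

The bicharacteristics involved are close to the given ray, so they meet $\Sigma$ in two small patches. Outside these patches, $\phi\mapsto\cT_b\phi|_\Sigma$ is smoothing. On each patch the mixed Hessian of the phase is the differential of $\xi\mapsto(-c_*[\xi],\Pi\xi)$, which is invertible because $\xi\cdot\nu\ne0$. So on each patch the restricted operator is a Fourier integral operator of order zero associated with a canonical graph. Its canonical transformation sends $(x_1,\pm\omega)$ to positive multiples of the covectors attached to the crossing. For $b=1$ it is elliptic there.

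A parametrix now gives $\phi_n$ concentrating at $(x_1,\pm\omega)$ such that $\cT_1\phi_n=v_n+o(1)$ on the first patch. The restriction to the second patch defines $v_n'$. If $b(\omega)=b(-\omega)$, then
\begin{equation}\label{e:symbol}
\cT_b\phi_n|_\Sigma=b(\omega)(v_n+v_n')+o(1).
\end{equation}

Let $e(\xi)$ be the projection of $e$ onto $\xi^\perp$ for a shear ray, and onto $\R\xi$ for a pressure ray. Define $W_n$ by the integral above, with $\phi=\phi_n$ and with $e(\xi)/(-ic_*[\xi])$ in place of $b$. It is an exact solution, and (a) follows from $\phi_n\rightharpoonup0$ and Rellich's theorem.

By \eqref{e:symbol}, on $\Sigma$ we have
\[
\partial_tW_n=e\,(v_n+v_n')+o(1),\qquad \nabla W_n=-c_*^{-1}e\otimes\omega\,(v_n+v_n')+o(1).
\]
This gives (b). At each fixed time the first derivatives of $W_n$ concentrate at the corresponding point of the ray, which gives the first part of (c). The second part follows from \eqref{e:flux}, from (b), and from the identity $e\cdot\mathsf s=ac_*\,\omega\cdot\nu$.
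\end{proof}

\subsection{Proof of Theorem \ref{t:main}\,iv) (Mode conversion)}

Suppose that $\Omega_s$ does not have constant width, and let $T>D/c$. We shall construct bounded initial states $y_{0n}$ and controls $g_n\to0$ in $L^1$ such that $I_T(y_{0n},g_n)\not\to0$. By Proposition~\ref{p:criterion}(a), this disproves \eqref{e:linfty}.

\smallskip\noindent
{\bf 1.} \emph{A nearly double normal.}
For $x_0\in\Gamma$, let $x_1$ be the other endpoint of the normal chord from $x_0$. Let $\vartheta(x_0)$ be the angle between $-\nu(x_0)$ and $\nu(x_1)$. By transversality, $\vartheta$ is continuous on the connected set $\Gamma$. It vanishes at the endpoints of a diameter.

It does not vanish identically. Otherwise, at every point $\omega$ where the Lipschitz function $\mathsf h(\omega)+\mathsf h(-\omega)$ is differentiable, its gradient would be parallel to $\omega$, being the difference of the two contact points. The width would then be constant. So we may choose $x_0$ with $\vartheta=\vartheta(x_0)$ positive and as small as we wish.

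Below, constants are independent of $\vartheta$, and limits in $n$ are taken with $\vartheta$ fixed. Write $\nu_i=\nu(x_i)$. For a suitable unit tangent vector $\mathbf t$ at $x_1$,
\[
\nu_0=\sin\vartheta\,\mathbf t-\cos\vartheta\,\nu_1;\qquad\text{we set}\qquad e_0=\cos\vartheta\,\mathbf t+\sin\vartheta\,\nu_1\perp\nu_0 .
\]
Chords which leave $\Gamma$ at an angle at most $\pi/4$ from the normal have length at least some $d_0>0$. Fix $\rho>0$ with $\kappa c\rho<d_0$ and $D/c+2\rho<T$. For a launch time $t_*\in(0,\rho)$, put
\[
t_1=t_*+|x_1-x_0|/c,\qquad t_2=t_1+\rho<T .
\]

Consider the shear ray which enters at $(t_*,x_0)$ with $\omega=\nu_0$ and $e=e_0$. It exits at $(t_1,x_1)$. The two pressure rays through $(t_1,x_1)$ with directions
\[
\omega_\pm=\kappa\sin\vartheta\,\mathbf t\pm(1-\kappa^2\sin^2\vartheta)^{1/2}\nu_1
\]
have the same attached covectors there as the shear ray. The first enters the solid, and the second exits. Continue the second one backwards by specular reflection, down to time $0$.

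This takes a bounded number of reflections, all at angles $O(\vartheta)$ from the normal. Indeed, the billiard map is Lipschitz on the compact set of inward directions within $\pi/4$ of the normal. It sends $(x_1,-\nu_0)$ to $(x_0,\nu_0)$, and it sends $(x_0,\nu_0)$ to within $O(\vartheta)$ of $(x_1,-\nu_0)$. The reversed ray starts within $O(\vartheta)$ of $(x_1,-\nu_0)$, and each of its chords takes a time at least $d_0/(\kappa c)$. We choose $t_*$ so that no reflection occurs at time $0$.

Since $ac=1$, the definition of $\mathsf s$ gives
\begin{equation}\label{e:algebra}
\begin{aligned}
&e+\mathsf s=2e_0,\quad e-\mathsf s=0 &&\text{at the entry of the shear ray},\\
&e+\mathsf s=-\vartheta\nu_1+O(\vartheta^2) &&\text{at its exit},\\
&e+\mathsf s=(\kappa+1)\nu+O(\vartheta) &&\text{at the entries of the pressure rays},\\
&e+\mathsf s=(\kappa-1)\nu+O(\vartheta) &&\text{at their exits}.
\end{aligned}
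\end{equation}
The exact value in the second line is $(1-\cos\vartheta)e_0+\sin\vartheta\,\nu_0$. In the last two lines it is $\omega+\kappa^{-1}[(\kappa^2-2)\nu+2(\omega\cdot\nu)\omega]$.

\smallskip\noindent
{\bf 2.} \emph{The controls.}
Take scalar functions $\psi_n\in C^\infty(\Gamma)$ with $L^2$ norm $1$ and supports shrinking to $x_0$. Set $h_n=\psi_n\Pi e_0$, so that $h_n=\psi_ne_0+o(1)$ in $U$. With $f_n$ from Lemma~\ref{l:profile}, define
\[
g_n(t)=2^{-1/2}(\partial^{1/2}f_n)(t-t_*)\,h_n,\qquad v_n^0(t,x)=f_n(t-t_*)\psi_n(x).
\]
Then $g_n\to0$ in $L^1$. By \eqref{e:res}, $u_{g_n}\to0$ in $L^2(0,\infty;\cH)$.

By \eqref{e:res} and \eqref{e:layer}, the function $\sqrt{i\tau/2}\,H(\tau)h_n-h_n$ is bounded, and for fixed $n$ it tends to zero as $|\tau|\to\infty$. Also $|\hat f_n|\le\delta_n^{1/2}$. Having chosen $\psi_n$, we can therefore take $\delta_n$ so small that
\begin{equation}\label{e:launch}
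w_{g_n}^+=v_n^0e_0+o(1)\ \text{ in }L^2(\Sigma),\qquad \nabla_\Gamma v_n^0\to0\ \text{ in }H^{-1}(\R;U).
\end{equation}
The second condition implies that $v_n^0$ concentrates at $(t_*,x_0;\pm dt)$.

Let $W_n$ be the shear packet with entry trace $v_n^0/2$, and let $v_n$ be its exit trace. By Lemma~\ref{l:packet}(c), $\|v_n\|_{L^2}^2\to1/(4\cos\vartheta)$. Let $Z_n$ be the pressure packet which enters at $(t_1,x_1)$ in the direction $\omega_+$, with trace $v_n$. Its exit occurs after $t_2$. Put
\[
\beta=\frac\vartheta{\kappa+1}.
\]
By \eqref{e:algebra}, $(W_n+\beta Z_n)^+=v_n^0e_0+O(\vartheta^2)+o(1)$ in $L^2(0,t_2;U)$. For $t<t_1$ we have $W_n^+=v_n^0e_0+o(1)$ and $W_n^-=o(1)$ in $L^2(0,t;U)$. Both packets tend to zero in $E$ at time $0$. So \eqref{e:solid} and \eqref{e:launch} yield
\begin{align}
\|w_{g_n}^-\|_{L^2(0,t;U)}&\to0 &&\text{for }t<t_1,\label{e:before}\\
\limsup_n\|\bw_{g_n}(t)-\beta\mathbf Z_n(t)\|_E&\le C\vartheta^2&&\text{for }t_1<t\le t_2 .\label{e:after}
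\end{align}

\noindent
{\bf 3.} \emph{The initial states.}
Starting from $Z_n^0=Z_n$, we define pressure packets $Z_n^1,\dots,Z_n^N$ along the backward broken ray of step 1. The packet $Z_n^{i+1}$ exits where $Z_n^i$ enters. Its exit trace is $-\frac{\kappa+1}{\kappa-1}$ times the entry trace of $Z_n^i$. This is allowed in Lemma~\ref{l:packet}, because specular reflection preserves the attached covectors. We stop at the first $N$ for which the entry time is negative.

Let $\tilde Z_n=\sum_{i=0}^NZ_n^i$. Since $N$ is bounded, Lemma~\ref{l:packet}(c) shows that all the traces have norms at most $C+o(1)$. By \eqref{e:algebra}, $\tilde Z_n^+=O(\vartheta)+o(1)$ in $L^2(0,t_2;U)$. Define
\[
y_{0n}=\big(0,\ \tilde Z_n(0)|_{\Omega_s},\ \partial_t\tilde Z_n(0)|_{\Omega_s}\big),\qquad (u_n,\bw_n)=e^{t\cA}y_{0n}.
\]
Then $y_{0n}\rightharpoonup0$ and $\limsup\|y_{0n}\|\le C$.

By \eqref{e:fluid} and \eqref{e:energy}, $u_n\rightharpoonup0$ in $L^2(0,t;V)\cap H^1(0,t;V')$ for every finite $t$. The Aubin-Lions lemma and the trace inequality $|u|^2\le C|u|_{\Omega_f}\|u\|_V$ give
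\begin{equation}\label{e:compact}
w_n^+=u_n|_\Gamma\to0\quad\text{in }L^2(0,t;U).
\end{equation}
Applying \eqref{e:solid} to $w_n-\tilde Z_n$, we find
\begin{equation}\label{e:free}
\limsup_n\|\bw_n(t)-\mathbf Z_n(t)\|_E\le C\vartheta\qquad\text{for }t_1<t\le t_2 .
\end{equation}
In particular, for small $\vartheta$ we have $\liminf\|\bw_n(t)\|_E^2\ge c_1$ on this interval, where $c_1>0$ is independent of $\vartheta$.

\smallskip\noindent
{\bf 4.} \emph{Conclusion.}
Let $\Phi_n(t)=(\bw_n(t),\bw_{g_n}(t))_E$. By \eqref{e:solid} and \eqref{e:launch}, $\bw_{g_n}(t)$ is bounded uniformly in $t$ and $n$. By \eqref{e:stable}, $|\Phi_n(t)|$ is then dominated by a fixed multiple of $e^{-\eta t}$.

For $t<t_1$, identity \eqref{e:flux} together with \eqref{e:before} and \eqref{e:compact} shows that $\Phi_n(t)\to0$.

For $t_1<t\le t_2$, \eqref{e:after} and \eqref{e:free} give
\[
\limsup_n\|\bw_{g_n}(t)-\beta\bw_n(t)\|_E\le C\vartheta^2 .
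\]
By \eqref{e:solid}, this bound persists for all $t>t_2$, since $w_{g_n}^+$ and $w_n^+$ tend to zero in $L^2(t_2,t;U)$. Hence for every $t>t_1$
\[
\liminf_n\re\Phi_n(t)\ge\beta\liminf_n\|\bw_n(t)\|_E^2-C\vartheta^2e^{-\eta t}.
\]
The fluid part of $I_T(y_{0n},g_n)$ tends to zero, by step 2. Fatou's lemma now gives
\[
\liminf_n\re I_T(y_{0n},g_n)\ge\frac{c_1\rho}{\kappa+1}\,\vartheta-C\vartheta^2 .
\]
The right side is positive for small $\vartheta$. This completes the proof of Theorem~\ref{t:main}. \qed

\section{Application to the algebraic Riccati equation}\label{s:riccati}

Let $a>0$ and $T=\infty$, and let $P\in\cL(Y)$ be the optimal cost operator. By \cite[Section~3.2]{B}, the theory of \cite{ABL13} applies. From \cite[Theorem~1.5 and Proposition~4.7]{ABL13} we take the following facts, valid for a small $\theta>0$ and $Y_\theta=\cD((-\cA)^\theta)$.
\begin{itemize}
\item The operator $\cB^*P$ belongs to $\cL(Y_\theta,U)$.
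\item If $y_0\in Y_\theta$, the optimal state remains in $Y_\theta$, and $g^\star=-\cB^*Py^\star$ is continuous on $[0,\infty)$.
\item For $y,z\in\cD(\cA)$,
\begin{equation}\label{e:are}
(Py,\cA z)_Y+(\cA y,Pz)_Y+(y,z)_Y=\langle\cB^*Py,\cB^*Pz\rangle .
\end{equation}
\end{itemize}
For convex solids we can now say exactly when $\theta=0$ is allowed.

\begin{corollary}\label{c:are}
Let $a>0$, $T=\infty$, and let $\Omega_s$ be convex. The following are equivalent.

(a) $a\sqrt\mu=1$ and $\Omega_s$ has constant width.

(b) $\cB^*P$ extends to an operator $K\in\cL(Y,U)$.

(c) The optimal control belongs to $L^\infty(0,\infty;U)$ for every $y_0\in Y$.

(d) $P$ maps $\cD(\cA)$ into $\cD(\cA^*)$, and $\cA^*P+P\cA$ extends to a bounded operator on $Y$.

\noindent
In that case $\cA^*P+P\cA+I=K^*K$ on $\cD(\cA)$.
\end{corollary}

\begin{proof}
Statements (a) and (c) are equivalent by Theorem~\ref{t:main}. By the closed graph theorem, (c) is equivalent to \eqref{e:linfty}. Evaluating the feedback formula at $t=0$ for $y_0\in Y_\theta$ shows that \eqref{e:linfty} implies (b). Conversely, (b) and \eqref{e:energy} give \eqref{e:linfty} on the dense subspace $Y_\theta$, and hence on $Y$.

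If (b) holds, \eqref{e:are} gives (d) and the stated identity. If (d) holds, \eqref{e:are} with $z=y$ gives $|\cB^*Py|\le C\|y\|$ on $\cD(\cA)$, which is dense in $Y_\theta$. This is (b).
\end{proof}

\end{document}
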